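# SHARP CONDITIONS FOR VARYING THE PARAMETER IN PROJECTION AND CONTRACTION METHODS AND ADMM, AND THE DIVERGENCE OF RESIDUAL BALANCING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two projection and contraction (PC) methods minimize the sum of a convex function and a convex quadratic for every fixed parameter $r>0$. The second is Douglas–Rachford splitting, and with relaxation factor $\gamma=1$ it is ADMM with penalty $r$. We study how $r$ may vary between positive bounds.

From a feasible start, the first method converges for all such sequences if and only if $\gamma\le1$. The second converges for all such sequences with $1/r_{k+1}\le 1/r_k+c/(r_k+L)$, where $L$ bounds the Hessian, if and only if $c\le\gamma$. For two general convex functions on a Hilbert space, prescribed bounds on the relative changes of $r$ guarantee bounded iterates if and only if they are summable. Without this safeguard, ADMM with residual balancing diverges on a strongly convex problem in two variables.

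On the other hand, ADMM converges under several kinds of nonsummable variation on every finite-dimensional problem $\min\theta+f$ with a primal-dual solution. They include square-summable deviations from a constant, alternation between two values with ratio below $1+\sqrt2$ and, almost surely, i.i.d. values in $[r,7r/4]$.

**Key words:** *convex optimization, projection and contraction method, Douglas–Rachford splitting, ADMM, self-adaptive parameter, residual balancing*

**Mathematics Subject Classification:** *65K05, 65K10, 65K15, 90C25*

## 1 Introduction

### 1.1 The Model

Let $\theta$ and $f$ be closed proper convex functions on $\mathbb R^n$, and consider

$$\min\{\phi(x)=\theta(x)+f(x)\}.\tag{1.1}$$

A constraint $x\in\Omega$ is included by adding the indicator function of $\Omega$ to $\theta$. The basic case is the one studied by Shen and Wang [20]:

$$f(x)=\tfrac12x^THx+h^Tx,\qquad H\succeq0.\tag{1.2}$$

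The space is finite-dimensional except in Theorem 4.1 and Remark 4.6(a).

### 1.2 Application Background

An example from compressive sensing (CS) is basis pursuit denoising (BPDN),

$$\min\ \tau\|x\|_1+\tfrac12\|Ax-b\|^2.\tag{1.3}$$

The speed of splitting methods for such problems depends strongly on one parameter, so implementations often adjust it during the run. We ask which adjustments preserve convergence.

### 1.3 Optimality Condition and Subproblems

A *solution pair* $(x^*,y^*)$ satisfies $y^*\in\partial f(x^*)$ and $-y^*\in\partial\theta(x^*)$. We always assume that one exists. In case (1.2) this only means that (1.1) has a solution.

Given $x^k$, $y^k\in\partial f(x^k)$ and $r_k>0$, the predictor is

$$\tilde x^k=\arg\min_x\Big\{\theta(x)+\langle y^k,x-x^k\rangle+\frac{r_k}2\|x-x^k\|^2\Big\}.$$

Throughout, $t_k=1/r_k$ and $d^k=x^k-\tilde x^k$. The predictor is characterized by

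$$a^k:=r_kd^k-y^k\in\partial\theta(\tilde x^k).\tag{1.4}$$

We call $\{r_k\}$ *bounded* if $0<\inf r_k\le\sup r_k<\infty$.

### 1.4 Projection and Contraction (PC) Methods

Fix $\gamma\in(0,2)$. With constant $r_k$, the following methods of He [8] were applied to (1.2) in [20].

**PC Method I** (for case (1.2); stop if $d^k=0$)

$$x^{k+1}=x^k-\alpha_kd^k,\qquad \alpha_k=\frac{\gamma}{1+s_k},\qquad s_k=\frac{t_k\|d^k\|_H^2}{\|d^k\|^2}.$$

**PC Method II**

$$x^{k+1}+t_ky^{k+1}=x^k+t_ky^k-\gamma d^k,\qquad y^{k+1}\in\partial f(x^{k+1}).\tag{1.5}$$

In case (1.2), the update (1.5) reads $x^{k+1}=x^k-\gamma(I+t_kH)^{-1}d^k$. In general it is relaxed Douglas–Rachford splitting [12]. For $\gamma=1$ it is the alternating direction method of multipliers (ADMM) for $\min\{\theta(\tilde x)+f(x)\mid\tilde x=x\}$, with penalty $r_k$ and multiplier $y^k$. This is the meaning of "ADMM" below. Its primal and dual residuals are

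$$w^k=\tilde x^k-x^{k+1}=t_k(y^{k+1}-y^k),\qquad v^k=r_k(x^k-x^{k+1})=a^k+y^{k+1}.$$

The best known self-adaptive rule for ADMM uses constants $\mu,\nu>1$ and optional bounds $0\le r_-<r_+\le\infty$.

**Residual balancing** [10], [4, §3.4.1]

$$r_{k+1}=\begin{cases}\min(\nu r_k,r_+),&\|w^k\|>\mu\|v^k\|,\\ \max(r_k/\nu,r_-),&\|v^k\|>\mu\|w^k\|,\\ r_k,&\text{otherwise.}\end{cases}\tag{1.6}$$

Shen and Wang named the fixed parameter as a limitation of both PC methods. They obtained a varying parameter by dropping the correction step and imposing a curvature test. For ADMM, He, Yang and Wang [10] proved convergence under the safeguard

$$|\log(r_{k+1}/r_k)|\le\tau_k,\qquad\sum\tau_k<\infty.\tag{1.7}$$

The later theory for general problems [9, 13, 1] also rests on summable changes. Rule (1.6), usually run with $\mu=10$ and $\nu=2$, has no such safeguard, and [4] justifies it by assuming that $r_k$ is eventually frozen. Wohlberg [21] showed that it is sensitive to scaling. Sharp conditions on the relaxation factors were recently obtained in [14, 19], with the proximal parameters held fixed.

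Our contributions are the following.

1. We find exact thresholds for both PC methods in case (1.2) (Theorems 3.1–3.3).
2. We show that, in Hilbert space, no nonsummable $\{\tau_k\}$ can be allowed in (1.7) (Theorem 4.1). Changes of order $1/k$ can already cause divergence in $\mathbb R^2$ (Proposition 4.2).
3. We prove that ADMM nevertheless converges if the changes are moderate and cancel quickly, or cancel in expectation (Theorems 4.4 and 4.5). No smoothness, strong convexity or error bound is assumed, and the changes need not tend to zero.
4. We show that, for every choice of its constants, rule (1.6) makes ADMM diverge on a problem in two variables. With positive finite bounds it also fails on a BPDN problem (Theorem 5.2).

We know of no earlier result of types 2–4. The divergence examples for PC Method II use parametric resonance, the mechanism by which a swing is pumped.

Section 2 collects the basic estimates. Section 3 treats the quadratic case and Section 4 the general case. Section 5 concerns residual balancing, and Section 6 concludes.

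## 2 Preliminaries

Given a solution pair, we may replace $f$ by $f(x^*+\cdot)-f(x^*)-\langle y^*,\cdot\rangle$ and $\theta$ by $\theta(x^*+\cdot)-\theta(x^*)+\langle y^*,\cdot\rangle$. This only translates the iterates. After this *normalization*, $x^*=y^*=0$, both functions are nonnegative and vanish at $0$, and $\langle x^k,y^k\rangle\ge0$. In case (1.2), $y^k=Hx^k$. Every estimate made after normalization holds relative to every solution pair.

The first inequality below is Theorem 1.1 of [20], written for general $f$.

**Lemma 2.1.** *After normalization,*

$$\langle x^k+t_ky^k,d^k\rangle\ge\|d^k\|^2+t_k\langle x^k,y^k\rangle,\tag{2.1}$$

*and PC Method II satisfies*

$$\|x^{k+1}+t_ky^{k+1}\|^2\le\|x^k+t_ky^k\|^2-2\gamma t_k\langle x^k,y^k\rangle-\gamma(2-\gamma)\|d^k\|^2.\tag{2.2}$$

*Proof.* Inequality (2.1) is $t_k\langle\tilde x^k,a^k\rangle\ge0$. Squaring (1.5) and using (2.1) gives (2.2). □

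With the nonexpansive map $R_k=2\operatorname{prox}_{t_k\theta}-I$, the update (1.5) can be written as

$$x^{k+1}+t_ky^{k+1}=\big(1-\tfrac\gamma2\big)(x^k+t_ky^k)+\tfrac\gamma2R_k(x^k-t_ky^k).\tag{2.3}$$

We also use two standard facts.

- If $\{r_k\}$ is bounded and $d^k\to0$, then every cluster point of $(x^k,y^k)$ is a solution pair. This follows from (1.4) and the closedness of subdifferentials.
- (Robbins–Siegmund [17].) Let nonnegative adapted sequences satisfy $\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1+c_k)U_k-V_k$ with $\sum c_k<\infty$. Then, almost surely, $U_k$ converges and $\sum V_k<\infty$. Deterministic sequences are a special case.

Let $\Omega_\omega\subset\mathbb R^2$ denote the line spanned by $(\cos\omega,\sin\omega)$, where $0<\omega<\pi/2$.

**Lemma 2.2.** *Let $f$ and $\theta$ be the indicators of the first axis and of $\Omega_\omega$. Write $x^k=(\xi_k,0)$ and $y^k=(0,\eta_k)$. Then ADMM satisfies*

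$$r_k\xi_{k+1}+i\eta_{k+1}=\cos\omega\;e^{i\omega}(r_k\xi_k+i\eta_k),\tag{2.4}$$

*and $\|w^k\|=|\xi_{k+1}|\tan\omega$, $\|v^k\|=|\eta_{k+1}|\tan\omega$.*

*Proof.* Put $z=\xi_k+it_k\eta_k$ and $z^+=\xi_{k+1}+it_k\eta_{k+1}$. The reflections in the two lines compose to the rotation $e^{2i\omega}$. Hence (2.3) gives $z^+=\frac12(1+e^{2i\omega})z$, which is (2.4). The residuals follow from $z^+-z=i\tan\omega\;z^+$. □

## 3 PC Methods with a Varying Parameter

In this section $f$ has the form (1.2).

**Theorem 3.1.** *PC Method I converges to a solution for every problem, every $x^0\in\operatorname{dom}\theta$ and every bounded $\{r_k\}$ if and only if $\gamma\le1$. For each $\gamma\in(1,2)$ it can cycle in $\mathbb R^2$.*

*Proof.* Sufficiency is a standard argument for relaxed forward-backward steps; compare [2]. If $\gamma\le1$, then $\alpha_k\le1$ and $\alpha_ks_k\le1$. Convexity of $\theta$ and (1.4) give

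$$\phi(x^{k+1})\le\phi(x^k)-\alpha_kr_k(1-\alpha_ks_k/2)\|d^k\|^2.$$

Since $\alpha_kr_k$ is bounded away from zero, $\sum\|d^k\|^2<\infty$. After normalization, (2.1) gives $\langle x^k,d^k\rangle\ge-\frac14s_k\|d^k\|^2$, so $\|x^{k+1}\|^2\le\|x^k\|^2+2\|d^k\|^2$. Thus the distance to every solution converges. A cluster point exists and is a solution, so it is the limit.

Now let $\gamma>1$ and $f(x)=x_2^2/2$. Take $p_1=(0,0)$, $p_2=(1,1)$, $p_3=(M+1,0)$, $p_4=p_1$, and $\Delta_j=p_{j+1}-p_j$. For $t_1,t_2,t_3>0$ define

$$\kappa_j=\frac1\gamma\Big(1+\frac{t_j\|\Delta_j\|_H^2}{\|\Delta_j\|^2}\Big),\qquad u_j=p_j+\kappa_j\Delta_j,\qquad a_j=-\frac{\kappa_j}{t_j}\Delta_j-Hp_j.$$

If $a_j\in\partial\theta(u_j)$, the method with parameter $1/t_j$ sends $p_j$ to $p_{j+1}$.

Put $t_2=s(M^2+1)$. Then $\kappa_2=(1+s)/\gamma$, $u_2=(1+\kappa_2M,\,1-\kappa_2)$ and $u_3=((M+1)(1-1/\gamma),\,0)$. As $M\to\infty$,

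$$\langle a_2,u_2-u_3\rangle\to\kappa_2-1-\frac{\kappa_2}s\Big(\kappa_2-1+\frac1\gamma\Big).$$

This limit is positive for large $s$, because $\kappa_2/s\to1/\gamma<1$. Fix such an $s$. Then fix $M$ so large that the inner product is positive and the coordinate sums of $u_2$ and $u_3$ exceed $2$. Since $a_3\to0$ as $t_3\to\infty$, we can fix $t_3$ with $\langle a_2-a_3,u_2-u_3\rangle>0$.

As $t_1\to0$, we have $u_1\to(1,1)/\gamma$ and $\langle a_1,u_j-u_1\rangle\to-\infty$ for $j=2,3$. So the three pairs $(u_j,a_j)$ are cyclically monotone for small $t_1$. Rockafellar's construction [18, Theorem 24.8] gives a maximum of three affine functions with subgradient $a_j$ at $u_j$. Let $\theta$ be this function plus the indicator of a box containing all $p_j$ and $u_j$. The problem has a solution, and the method cycles. □

For PC Method II, $r_k$ may increase freely, but the speed of its decrease is limited. For $\gamma=1$, the sufficiency part below is essentially a dual form of the step conditions in [5, 6]; see also [16]. The main point is that the constant is exact for every $\gamma$.

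**Theorem 3.2.** *Let $c,L>0$. PC Method II converges to a solution for every problem with $\|H\|\le L$, every $x^0$ and every bounded $\{r_k\}$ satisfying*

$$\frac1{r_{k+1}}\le\frac1{r_k}+\frac c{r_k+L}\tag{3.1}$$

*if and only if $c\le\gamma$. Sufficiency holds for every convex $f$ with $L$-Lipschitz gradient. For $c>\gamma$ the iterates can be unbounded in $\mathbb R^2$.*

*Proof.* Let $c\le\gamma$ and normalize. Put $U_k=\|x^k+t_{k-1}y^k\|^2$ and $C_k=\langle x^k,y^k\rangle$. Cocoercivity of $\nabla f$ gives $\|y^k\|^2\le LC_k$. If $t_k>t_{k-1}$, then (3.1) implies $t_k-t_{k-1}\le\gamma/(r_k+L)$, and so

$$\|x^k+t_ky^k\|^2-U_k\le2(t_k-t_{k-1})(1+Lt_k)C_k\le2\gamma t_kC_k.$$

If $t_k\le t_{k-1}$, the left side is nonpositive. In both cases (2.2) yields $U_{k+1}\le U_k-\gamma(2-\gamma)\|d^k\|^2$. Since $U_k\ge\|x^k\|^2$, a cluster point exists, and it is a solution. Normalizing at it gives $U_k\to0$.

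Let $c>\gamma$ and choose $c'\in(\gamma,c)$. By scaling, take $L=1$. Let $f(x)=x_2^2/2$, and let $\theta$ be the indicator of $\Omega_\omega$. Denote the rotation by $\pi/2$ by $J$. For $z^k=(I+t_kH)x^k$, formula (2.3) becomes

$$z^{k+1}=\Big(I+\frac{t_{k+1}-t_k}{1+t_k}H\Big)\Big[\Big(1-\frac\gamma2\Big)I+\frac\gamma2e^{2\omega J}\Big(I-\frac{2H}{1+t_k}\Big)\Big]z^k.$$

Let $\{t_k\}$ have period $m$, with $1+t_k=m+c'k$ for $0\le k<m$. Condition (3.1) holds for large $m$. Take $\omega=\lambda/(\gamma m)$, with $\lambda>0$ to be chosen. The $k$th step matrix is

$$I+\frac1m\big(\lambda J+g(k/m)H\big)+O(m^{-2}),\qquad g(s)=\frac{c'-\gamma}{1+c's}>0,$$

and the last one is followed by $D=\operatorname{diag}(1,1/(1+c'))$. By convergence of Euler's method, the period matrix tends to $D\Psi$, where $\Psi$ is the time-one map of $\dot z=(\lambda J+g(s)H)z$.

Start this equation at $e_1=(1,0)$. The polar angle obeys $\dot\chi=\lambda+g\sin\chi\cos\chi$. Thus $\chi(1)=0$ for $\lambda=0$, and $\chi(1)\to\infty$ as $\lambda\to\infty$. Choose $\lambda$ with $\chi(1)=\pi$. Since $\frac d{ds}\|z\|^2=2gz_2^2$, we get $\Psi e_1=-\kappa e_1$ with $\kappa>1$. Hence $D\Psi$ has the eigenvalue $-\kappa$, and the period matrix has spectral radius above one for large $m$. □

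In particular, for smooth $f$ every bounded sequence with $r_{k+1}/r_k\to1$ gives convergence, since (3.1) then holds for large $k$. The next theorem allows arbitrary jumps within an interval. For linear equations and $\gamma=2$, such questions go back to the work on alternating direction implicit methods [3].

**Theorem 3.3.** *Let $0<r_-<r_+<\infty$. PC Method II converges to a solution for every $\gamma\in(0,2)$, every problem with $\|H\|\le L$, every $x^0$ and every sequence in $[r_-,r_+]$ if and only if $1/r_--1/r_+\le2/L$.*

*Proof.* Put $t=1/r_+$ and $t'=1/r_-$, and normalize. By (2.3),

$$x^{k+1}=(1-\tfrac\gamma2)x^k+\tfrac\gamma2p^k,\qquad p^k=(I+t_kH)^{-1}R_k\big((I-t_kH)x^k\big).$$

If $t'-t\le2/L$, comparison of eigenvalues gives

$$\|(I+tH)p^k\|\le\|(I+t_kH)p^k\|\le\|(I-t_kH)x^k\|\le\|(I+tH)x^k\|.$$

Hence $\|(I+tH)x^k\|^2$ decreases by at least $\frac\gamma2(1-\frac\gamma2)\|p^k-x^k\|^2$ in each step. So $d^k\to0$, and convergence follows as before.

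If $t'-t>2/L$, take $f(x)=Lx_2^2/2$, let $\theta$ be the indicator of $\Omega_{\pi/4}$, and alternate $t$ and $t'$. For $\gamma=2$, two steps multiply $e_1$ by $(1-t'L)/(1+tL)<-1$. The spectral radius stays above one for $\gamma$ near $2$. □

## 4 A Varying Parameter without Smoothness

### 4.1 Summability Is Necessary

The next example moves the iterate through successive coordinate planes, an idea also found in Hundal's example for alternating projections [11].

**Theorem 4.1.** *Let $\gamma\in(0,2)$ and $\tau_k\ge0$. The iterates of PC Method II are bounded for every problem (1.1) in a Hilbert space, every start and every bounded $\{r_k\}$ with $|\log(r_{k+1}/r_k)|\le\tau_k$ if and only if $\sum\tau_k<\infty$.*

*If $\sum\tau_k=\infty$, unboundedness occurs for the indicators of a subspace and a closed convex cone in $\ell^2$, with a convergent sequence $\{r_k\}$.*

*Proof.* Normalize and put $z^k=x^k+t_ky^k$. By (2.2) and $\langle x^k,y^k\rangle\ge0$, we have $\|z^{k+1}\|\le e^{\tau_k}\|z^k\|$ and $\|z^k\|^2\ge\|x^k\|^2+t_k^2\|y^k\|^2$. This gives the known sufficiency.

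Suppose that $\sum\tau_k=\infty$. Let $V\subset\ell^2$ be the closed span of the basis vectors $e_j$ with odd $j$. For positive $\varepsilon_j$ to be chosen, let

$$K=\{x\mid x_j\ge0\ (j\text{ odd}),\quad x_j\ge\varepsilon_{j-1}x_{j-1}-\varepsilon_jx_{j+1}\ (j\text{ even})\}.$$

Let $f$ and $\theta$ be the indicators of $V$ and $K$. By (2.3), $z^{k+1}=D_kTz^k$, where

$$T=(1-\tfrac\gamma2)I+\tfrac\gamma2(2P_K-I)(2P_V-I),\qquad D_k=P_V+\frac{t_{k+1}}{t_k}P_{V^\perp}.$$

The map $T$ is nonexpansive and positively homogeneous.

*Step 1: a quarter turn.* The vectors

$$g_j=e_j+\varepsilon_je_{j+1},\qquad h_j=e_{j+1}-\varepsilon_je_j+\varepsilon_{j+1}e_{j+2}$$

are orthogonal. For odd $j$, the vector $g_j$ lies in $K$ and $-h_j$ lies in the polar cone $K^\circ$. For even $j$, we have $h_j\in K$ and $-g_j\in K^\circ$; the latter uses $x_{j-1}\ge0$ on $K$. So for $a,b\ge0$, Moreau's decomposition shows that $2P_K-I$ sends $(-1)^{j+1}(ag_j-bh_j)$ to $ag_j+bh_j$.

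Identify the span of $e_j,e_{j+1}$ with $\mathbb C$ and put $\zeta=a+ib$. For either parity, $(2P_K-I)(2P_V-I)$ then sends $(1-i\varepsilon_j)\zeta-b\varepsilon_{j+1}e_{j+2}$ to $(1+i\varepsilon_j)\zeta+b\varepsilon_{j+1}e_{j+2}$. By nonexpansiveness,

$$\|T((1-i\varepsilon_j)\zeta)-(1-i\varepsilon_j+i\gamma\varepsilon_j)\zeta\|\le2b\varepsilon_{j+1}.\tag{4.1}$$

Taking $\zeta=1$ gives

$$\|Te_j-e_j\|\le2\varepsilon_j.\tag{4.2}$$

Let $\varepsilon_j=\pi/(2\gamma n_j)$ with an integer $n_j$. The number $1-i\varepsilon_j+i\gamma\varepsilon_j$ differs from $(1-i\varepsilon_j)e^{i\gamma\varepsilon_j}$ by at most $4\varepsilon_j^2$. Apply (4.1) to $\zeta=e^{il\gamma\varepsilon_j}$ for $0\le l<n_j$ and add the errors. This gives

$$\|T^{n_j}e_j-e_{j+1}\|\le(2+2\pi/\gamma)\varepsilon_j+2n_j\varepsilon_{j+1}.\tag{4.3}$$

*Step 2: the parameters.* Start with $t_0=1$ and $z^0=e_1$. Stage $j$ consists of $m_j$ steps in which $t_k$ changes monotonically, followed by $n_j$ steps in which it is constant. Put $m_1=0$. For even $j$, the value $t_k$ rises from $1$ to $1+1/j$. For odd $j\ge3$, it returns to $1$.

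Since $\sum\tau_k=\infty$, each change can be completed in finitely many steps within the prescribed bounds. Once $m_j$ is known, choose $n_j$ so large that

$$(2m_j+2+2\pi/\gamma+2n_{j-1})\,\varepsilon_j\le2^{-j-1}\qquad(n_0=0).$$

Put $G_k=\prod_{l<k}\|D_l\|$. By homogeneity, $z^k/G_k$ evolves under the nonexpansive maps $(D_k/\|D_k\|)T$. Throughout stage $j$ we have $D_ke_j=\|D_k\|e_j$. Therefore (4.2) and (4.3) show that $\|z^k/G_k-e_{j+1}\|\le1/2$ at the end of every stage $j$. Each even stage multiplies $G_k$ by $1+1/j$, so $G_k\to\infty$ and the iterates are unbounded. □

In the plane, it is still not enough for the changes to tend to zero.

**Proposition 4.2.** *There are a problem (1.1) in $\mathbb R^2$, a start, and a sequence $r_k\in[1/2,2]$ with $|r_{k+1}-r_k|=O(1/k)$ for which the ADMM iterates are unbounded.*

*Proof.* For $z=(\xi,\eta)$ and $0<\delta\le1/6$, let

$$\mathcal L(z)=\xi\eta\|z\|^{-\delta}+\delta\big(|\xi|^{2-\delta}-|\eta|^{2-\delta}\big),\qquad\mathcal L(0)=0.$$

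The pure second derivatives of the first term are at most $\frac32\delta\|z\|^{-\delta}$ in modulus, and $(2-\delta)(1-\delta)\ge\frac32$. Hence the $C^1$ function $\mathcal L$ is convex in $\xi$ and concave in $\eta$.

Let $f$ be the indicator of the first axis, and let $\theta(x)=\sup_\eta\{\mathcal L(x_1,\eta)-\eta x_2\}$. Then $(\mathcal L_\xi(z),-\eta)\in\partial\theta(\xi,\mathcal L_\eta(z))$. So $(0,0)$ is a solution pair. By (1.4) and (1.5), in the coordinates of Lemma 2.2, an ADMM step is the proximal step

$$\xi^+=\xi-t\mathcal L_\xi(z^+),\qquad\eta^+=\eta+r\mathcal L_\eta(z^+).$$

Choose $r=2^{\sin2\chi}$, where $\chi$ is the polar angle of $z$. By (2.2), $\|z^+\|\le2\|z\|$. Homogeneity of $\mathcal L$ then gives $\|z^+-z\|=O(\|z\|^{1-\delta})$. Also $\nabla\mathcal L\to(\eta,\xi)$ uniformly on the unit circle as $\delta\to0$. Consequently

$$\begin{aligned}\log\|z^+\|-\log\|z\|&=\|z\|^{-\delta}\big[(r-1/r)\sin\chi\cos\chi+\epsilon\big],\\ \chi^+-\chi&=\|z\|^{-\delta}\big[r\cos^2\chi+r^{-1}\sin^2\chi+\epsilon'\big].\end{aligned}$$

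The errors $\epsilon,\epsilon'$ are uniformly as small as we wish if we first take $\delta$ small and then $\|z\|$ large.

The main term in the first bracket is continuous, nonnegative and not identically zero. The main term in the second lies in $[1/2,2]$. So, from a sufficiently large start, every full turn multiplies $\|z\|$ by at least a fixed factor above one. Within a turn $\|z\|$ varies by a bounded factor, and the turn takes $O(\|z\|^\delta)$ steps. Summing over the turns gives $k=O(\|z^k\|^\delta)$. Hence $\chi$ and $r$ change by $O(1/k)$ in step $k$. □

### 4.2 Convergence under Nonsummable Variation

For the rest of the paper $\gamma=1$. The usual analysis bounds one combination of the primal and dual errors, with weights that depend on $r_k$. We bound the two errors separately. After normalization, put

$$F_k(t)=f(x^k)+\min_u\Big\{\theta(u)+\langle y^k,u-x^k\rangle+\frac{\|u-x^k\|^2}{2t}\Big\},\qquad E_k=F_k(t_k).$$

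Thus $E_k$ is the Douglas–Rachford envelope [15] minus the optimal value. It can have either sign.

**Lemma 4.3.** *For arbitrary $r_k>0$, ADMM satisfies*

$$\|x^{k+1}\|^2\le\|x^k\|^2-2t_kE_k-\|w^k\|^2,\tag{4.4}$$

$$\|y^{k+1}\|^2\le\|y^k\|^2+2r_kE_k-\|v^k\|^2,\tag{4.5}$$

$$-(t_k+t_{k+1})\|v^k\|^2\le2(E_{k+1}-E_k)\le(r_k+r_{k+1})\|w^k\|^2.\tag{4.6}$$

*Proof.* Drop the index $k$ and mark the index $k+1$ by $+$. Put

$$\ell=\theta(\tilde x)+f(x^+)+\langle y^+,w\rangle,\qquad\ell'=\ell-\langle v,w\rangle,\qquad m=E+\frac r2\|w\|^2-\frac t2\|v\|^2.$$

Substituting $d=tv-w$ into $E=f(x)+\theta(\tilde x)-\langle y,d\rangle+\frac r2\|d\|^2$ gives

$$\ell'-m=f(x^+)-f(x)-\langle y,x^+-x\rangle.$$

By convexity, this lies between $0$ and $\langle y^+-y,x^+-x\rangle=-\langle v,w\rangle$. Hence $\ell\le m\le\ell'$.

Since $\theta,f\ge0$,

$$m\ge\ell\ge\langle y^+,w\rangle=\frac t2\big(\|y^+\|^2-\|y\|^2\big)+\frac r2\|w\|^2,$$

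which is (4.5). Since $\theta(0)=f(0)=0$ and $a=v-y^+$,

$$m\le\ell'\le\langle a,\tilde x\rangle+\langle y^+,x^+\rangle-\langle a,w\rangle=\langle v,x^+\rangle=\frac r2\big(\|x\|^2-\|x^+\|^2\big)-\frac t2\|v\|^2,$$

which is (4.4).

Taking $u=\tilde x$ in the definition of $E^+$ gives $E^+\le\ell+\frac12r^+\|w\|^2$. Using $\theta(u)\ge\theta(\tilde x)+\langle a,u-\tilde x\rangle$ there gives $E^+\ge\ell'-\frac12t^+\|v\|^2$. Together with $\ell\le m\le\ell'$, these bounds imply (4.6). □

By (4.4) and (4.5), the single number $E_k$ controls the exchange between the primal and dual errors. By (4.6), it changes only by the square of the residuals. This allows a summation by parts. The treatment of $\epsilon_k$ below uses a device of Han and He [7] for inexact proximal steps.

**Theorem 4.4.** *Let $\bar r_k>0$ satisfy $\sum|\log(\bar r_{k+1}/\bar r_k)|<\infty$, and put $\rho_k=r_k/\bar r_k$. Suppose that*

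$$\rho_k^{-1}-\rho_k=W_{k+1}-W_k+\epsilon_k,$$

*where $\sum\epsilon_k^2<\infty$ and*

$$\limsup_{k\to\infty}|W_k|\max\{\rho_{k-1}+\rho_k,\ \rho_{k-1}^{-1}+\rho_k^{-1}\}<1.\tag{4.7}$$

*Then ADMM converges to a solution pair, and $\sum(\|v^k\|^2+\|w^k\|^2)<\infty$.*

*Proof.* Normalize and define

$$N_k=\bar r_k\|x^k\|^2+\frac{\|y^k\|^2}{\bar r_k},\qquad Q_k=\bar r_k\|w^k\|^2+\frac{\|v^k\|^2}{\bar r_k},\qquad U_k=N_k+2W_kE_k.$$

Inequalities (4.4) and (4.5) imply

$$-t_k\|y^k\|^2\le2E_k\le r_k\|x^k\|^2,\qquad-\|y^k\|\|w^k\|\le E_k\le\|x^k\|\|v^k\|.$$

The second pair of bounds gives $|E_k|\le\sqrt{N_kQ_k}$. Combine the first pair with (4.6), (4.7) and $\bar r_{k+1}/\bar r_k\to1$. For some $\delta>0$ and all large $k$, we obtain

$$\delta N_k\le U_k\le2N_k,\qquad2W_{k+1}(E_{k+1}-E_k)\le(1-\delta)Q_k.$$

Let $\tau_k=|\log(\bar r_{k+1}/\bar r_k)|$. Adding (4.4) and (4.5) with weights $\bar r_k$ and $1/\bar r_k$ gives

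$$(1-\tau_k)N_{k+1}\le N_k-2(W_{k+1}-W_k+\epsilon_k)E_k-Q_k.$$

Add $2W_{k+1}E_{k+1}$ to both sides and use $2|\epsilon_kE_k|\le\frac\delta2Q_k+\frac2\delta\epsilon_k^2N_k$. For large $k$,

$$\Big(1-\frac{\tau_k}\delta\Big)U_{k+1}\le\Big(1+\frac{2\epsilon_k^2}{\delta^2}\Big)U_k-\frac\delta2Q_k.$$

Thus $U_k$ converges and $\sum Q_k<\infty$. Since $\bar r_k$ has a positive limit, the iterates are bounded and the residuals are square summable. The inclusion $v^k-y^{k+1}\in\partial\theta(x^{k+1}+w^k)$ shows that every cluster point is a solution pair. Normalizing at one gives $U_k\to0$. □

With $\bar r_k=r_k$ we recover (1.7). With constant $\bar r_k=\bar r$, the theorem covers the following cases.

- The deviations satisfy $\sum(r_k-\bar r)^2<\infty$. Take $W_k=0$.
- The parameter alternates between two values with ratio $1<\kappa<1+\sqrt2$. Let $\bar r$ be their geometric mean and take $W_k=\pm(\kappa^{1/2}-\kappa^{-1/2})/2$. Then (4.7) reads $\kappa-1/\kappa<2$.
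- An arbitrary rule chooses $\rho_{2k}\in[4/5,5/4]$, and $\rho_{2k+1}=1/\rho_{2k}$. Take $W_{2k}=0$ and $\epsilon_k=0$.

Cancellation in expectation is also enough. Let $\mathcal F_k$ be the history before $r_k$ is drawn.

**Theorem 4.5.** *Let $\bar r>0$ and $\sigma_k=\bar r/r_k-r_k/\bar r$. If $\mathbb E[\sigma_k\mid\mathcal F_k]=0$ and $\mathbb E[\sigma_k^2\mid\mathcal F_k]\le1/3$, then ADMM converges almost surely to a solution pair. This includes i.i.d. parameters with any distribution on an interval $[r,7r/4]$, $r>0$.*

*Proof.* Normalize, and scale $\phi$ so that $\bar r=1$. Fix $k$ and let $d(t)$ be the value of $d^k$ for $t_k=t$. Put $\sigma=t-1/t$ and $m=\max(t,1/t)$.

The function $F_k$ is nonincreasing, and

$$|F_k(t)-F_k(1)|\le\tfrac12(m-1)\|d(1)\|^2\le\tfrac12|\sigma|\,\|d(1)\|^2.$$

For $t\le1$, this follows by inserting $u=x^k-d(1)$. For $t\ge1$, it follows by replacing $\theta$ with its linearization at that point, using the subgradient (1.4).

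Monotonicity of $\partial\theta$ and the Cauchy–Schwarz inequality give

$$(\|d(t)\|-\|d(1)\|)\,(\|d(t)\|/t-\|d(1)\|)\le0.$$

Hence $\|d(t)\|\ge\min(1,t)\|d(1)\|$. Since $d(t)=tv^k-w^k$,

$$\|v^k\|^2+\|w^k\|^2\ge\frac{\|d(t)\|^2}{1+t^2}\ge\frac{\|d(1)\|^2}{1+m^2}\ge\Big(\frac12-\frac{|\sigma|}4\Big)\|d(1)\|^2.$$

Let $N_k=\|x^k\|^2+\|y^k\|^2$. Adding (4.4) and (4.5) now gives

$$N_{k+1}\le N_k-2\sigma_kF_k(1)-\big(\tfrac12-\tfrac14|\sigma_k|-\sigma_k^2\big)\|d(1)\|^2.$$

Both $F_k(1)$ and $d(1)$ are $\mathcal F_k$-measurable, and $\frac12-\frac1{4\sqrt3}-\frac13>\frac1{50}$. Therefore

$$\mathbb E[N_{k+1}\mid\mathcal F_k]\le N_k-\tfrac1{50}\|x^k-\operatorname{prox}_\theta(x^k-y^k)\|^2.$$

Almost surely, then, the iterates are bounded, their cluster points are solution pairs, and their distance to each member of a countable dense set of solution pairs converges. By density, the distance to every solution pair converges. In particular, the distance to a cluster point tends to zero.

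In the i.i.d. case take $\bar r^2=\mathbb E[r_k]/\mathbb E[1/r_k]$, so that $\mathbb E\sigma_k=0$. If $\bar r/r_k\in[s,\kappa s]$ with $\kappa=7/4$, then

$$\mathbb E\sigma_k^2\le\Big(\kappa s-\frac1{\kappa s}\Big)\Big(\frac1s-s\Big)\le\kappa+\frac1\kappa-2<\frac13.\qquad\square$$

**Remark 4.6.** (a) In Hilbert space, the condition $\sum|r_k-1|^p<\infty$ does not give bounded iterates for any $p>2$, although it does for $p=2$ by the proof of Theorem 4.4.

To see this, take the direct sum over $j$ of the problems in Lemma 2.2 with $\omega=m^{-1/2}$, where $m=2^j$. On plane $j$ the first $m$ steps have determinant $\cos^{2m}\omega$, which is bounded away from zero uniformly in $j$. So some unit starting vector has norm bounded below at time $m$. Follow this vector for $m\le k<2m$, setting $r_k=1+j/\sqrt m$ if $\xi_k\eta_k>0$ and $r_k=1$ otherwise.

The switches occur within an angle $O(\omega)$ of the axes. By (2.4), each half turn takes $O(\sqrt m)$ steps and multiplies the norm by at least $1+(j-C)/\sqrt m$, with an absolute constant $C$. The norm at time $2m$ therefore tends to infinity with $j$. The uniform boundedness principle gives an unbounded run, while $\sum|r_k-1|^p\le\sum_jj^p2^{j(1-p/2)}<\infty$.

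(b) The ratio $\kappa$ of two alternating values must be restricted. In Lemma 2.2 with $\tan^2\omega=2$, the two-step matrix has trace $(2-2\kappa-2/\kappa)/9$ and determinant $1/9$. It has an eigenvalue below $-1$ when $\kappa>3+2\sqrt2$.

## 5 Application to Residual Balancing and CS Problems

Fix the constants of (1.6) and an initial parameter $r_0\in[r_-,r_+]\cap(0,\infty)$. Choose $r_-<\rho<\rho'<r_+$, and a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $r_0$ and $[\rho/\nu,\nu\rho']$. All parameters below lie in $[r_-,r_+]$.

We first treat the two lines of Lemma 2.2, and write $z^k=(\xi_k,\eta_k)$. Call a run *admissible* if it follows (1.6), except that either adjacent branch may be used when a test holds with equality.

**Lemma 5.1.** *There are $\omega>0$ and an integer $m$ with the following property. Every admissible run with $z^0\ne0$ and any initial parameter in $\mathcal I$ has an index $1\le k\le m$ such that $r_k\in[\rho',\nu\rho']$ and $\|z^k\|\ge3\|z^0\|$.*

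*Proof.* *Step 1: no update reduces the error.* Consider the weighted mean

$$G=\frac{r^2\xi^2+\eta^2}{r^2+1}.$$

By (2.4), an ADMM step multiplies $G$ by $\cos^2\omega$. The parameter is then lowered only if $|\eta|\ge\mu|\xi|$. This shifts weight to the larger term and does not decrease $G$. It is raised from $r$ to $r'$ only if $|\xi|\ge\mu|\eta|$. This multiplies $G$ by at least $g(r')/g(r)$, where

$$g(r)=\frac{\mu^2r^2+1}{r^2+1}$$

is increasing. So over any period in which $r$ passes from below $\rho$ to above $\rho'$, the updates together multiply $G$ by at least $g(\rho')/g(\rho)>1$.

*Step 2: such periods recur.* We claim that there is a constant $C$, independent of $\omega$, such that the following holds for small $\omega$. From any nonzero state with $r\in\mathcal I$, the parameter is below $\rho$ at some time within $C/\omega$ steps.

Up to a scalar factor, a step is the flow $\dot\xi=-\eta/r$, $\dot\eta=r\xi$ run for time $\omega$. We follow this continuous path for as long as $r\ge\rho$. Its polar angle increases at speed $r\cos^2\chi+r^{-1}\sin^2\chi$.

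Let $Z=\{|\eta|>\mu|\xi|\}$. Every step that ends in $Z$ divides $r$ by $\nu$ or sets it to $r_-<\rho$. Hence an initial stay in $Z$ lasts a bounded number of steps.

Outside $Z$, the angular speed is at least $r/(1+\mu^2)$. So the path next enters $Z$ within $O(1/\omega)$ steps. Moreover, a step lying entirely outside $Z$ has $r\le\pi(1+\mu^2)/\omega$. The parameter at entry is therefore $O(1/\omega)$, and it falls below $\rho$ once $O(\log(1/\omega))$ steps have ended in $Z$.

To leave $Z$ again, the path must cross $\xi=0$, after which $u=|\xi/\eta|$ must grow to $1/\mu$. During this motion $\arctan(ru)$ grows at unit speed, and it does not increase when $r$ is lowered. So leaving takes time at least $\arctan(\rho/\mu)$, which is of order $1/\omega$ steps. For small $\omega$ the parameter falls below $\rho$ first. This proves the claim.

The substitution $(\xi,\eta,r)\mapsto(\eta,-\xi,1/r)$ preserves the flow and the form of the rule. Hence, from any nonzero state with $r\in\mathcal I$, the parameter is also above $\rho'$ at some time within $C/\omega$ steps, after enlarging $C$.

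*Step 3: conclusion.* At the first passage below $\rho$ or above $\rho'$, the parameter still lies in $\mathcal I$. So within $2pC/\omega$ steps there are $p$ upward passages, and the last ends in $[\rho',\nu\rho']$. By then $G$ has been multiplied by at least

$$\big(g(\rho')/g(\rho)\big)^p(\cos\omega)^{4pC/\omega}.$$

For fixed $p$, the second factor tends to one as $\omega\to0$. Also, $G$ is comparable to $\|z\|^2$ uniformly for $r\in\mathcal I$. It remains to choose $p$ large and then $\omega$ small. □

**Theorem 5.2.** *Fix $\mu,\nu>1$, bounds $0\le r_-<r_+\le\infty$ and a positive initial parameter between them. Run ADMM with rule (1.6).*

*(a) There are a positive definite quadratic $f$ on $\mathbb R^2$ and a line, with indicator $\theta$, such that $\limsup_k\|x^k\|^{1/k}>1$ for every $x^0$ other than the solution.*

*(b) If $0<r_-<r_+<\infty$, there is a BPDN problem (1.3) with an invertible $2\times2$ matrix $A$, split as $\theta=\tau\|\cdot\|_1$ and $f=\frac12\|A\cdot-b\|^2$, such that $\{x^k\}$ converges for at most countably many $x^0$.*

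*Proof.* (a) Take $\omega$ and $m$ from Lemma 5.1. Let $\theta$ be the indicator of $\Omega_\omega$, and let

$$f(x)=\frac{x_1^2}{2L}+\frac{Lx_2^2}2.$$

Write $x=(\xi,\eta/L)$ and $y=\nabla f(x)=(\xi/L,\eta)$. The next state $z^+$ and both residuals are linear in $z=(\xi,\eta)$. Their coefficients are continuous in $(r,1/L)\in(0,\infty)\times[0,\infty)$, and at $1/L=0$ they are those of Lemma 2.2.

We claim that, for large $L$, every run with $\|z^0\|=1$ and initial parameter in $\mathcal I$ has an index $1\le k\le m$ with $r_k\in\mathcal I$ and $\|z^k\|\ge2$. Otherwise there are violating runs with $L\to\infty$. Pass to a subsequence in which the initial data converge and the first $m$ branches of (1.6) agree. The limit is an admissible run for the two lines. It contradicts Lemma 5.1, because $[\rho',\nu\rho']$ lies in the interior of $\mathcal I$.

The rule does not depend on the scale of $z$, so the claim can be applied repeatedly. The norm of $z^k$ at least doubles over successive blocks of at most $m$ steps. This proves (a).

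(b) We may take $\mathcal I\supset[r_-,r_+]$. Rotate the example in (a) so that the line becomes the first axis, and let $H\succ0$ be the new Hessian. For any $\tau>0$ put

$$A=H^{1/2},\qquad b=Ae_1+\tau A^{-1}e_1.$$

Then $\nabla f(e_1)=-\tau e_1$, so $e_1$ is the unique solution of (1.3).

Let $P_1$ be the projection onto the first axis. In a neighborhood of $e_1$ that is independent of $r_k\in[r_-,r_+]$, soft shrinkage gives

$$\tilde x^k-e_1=P_1(I-t_kH)(x^k-e_1).$$

In this neighborhood the errors and residuals are exactly those of the example in (a). If $\{x^k\}$ converges, then $d^k\to0$ and the limit is $e_1$. By the growth proved in (a), this forces $x^k=e_1$ for some $k$.

For fixed $t$, the map $x^k\mapsto x^{k+1}$ has finitely many affine pieces. Their linear parts are

$$(I+tH)^{-1}\big(P+t(I-P)H\big),$$

where $P$ is a coordinate projection. They are nonsingular because the principal minors of $H$ are positive. So every point has finitely many preimages. Rule (1.6) has at most $3^k$ parameter histories of length $k$. Hence only countably many starting points ever reach $e_1$. □

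## 6 Concluding Remarks

For a convex function plus a quadratic, both PC methods admit self-adaptive parameters, within the exact limits of Section 3. In particular, any rule kept between positive bounds, including residual balancing, becomes convergent for PC Method II once it is restricted by (3.1) with $c=\gamma$. Such a rule need never be frozen. Bounds alone are not enough, by Theorem 5.2. Without smoothness, summability is the exact dimension-free condition on the sizes of the changes, but Section 4.2 shows that their signs matter too.

Two questions remain open. We have not determined the best constants in Theorems 4.4 and 4.5; for alternating values, we prove convergence for ratios below $1+\sqrt2$ and give divergence examples above $3+2\sqrt2$. We also do not know whether summability is necessary in a fixed finite dimension, where Proposition 4.2 only rules out the condition $\tau_k=O(1/k)$.

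## References

[1] F. Atenas, H.H. Bauschke, M.N. Dao and M.K. Tam, Relocated fixed-point iterations with applications to variable stepsize resolvent splitting, preprint, 2025.

[2] J.Y. Bello Cruz and T.T.A. Nghia, On the convergence of the forward-backward splitting method with linesearches, *Optim. Methods Softw.* 31 (2016) 1209–1238.

[3] G. Birkhoff, R.S. Varga and D. Young, Alternating direction implicit methods, *Advances in Computers* 3 (1962) 189–273.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, *Found. Trends Mach. Learn.* 3 (2011) 1–122.

[5] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011) 120–145.

[6] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.* 25 (2017) 829–858.

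[7] D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, *J. Math. Anal. Appl.* 263 (2001) 343–354.

[8] B. He, Solving a class of linear projection equations, *Numer. Math.* 68 (1994) 71–80.

[9] B. He, L.-Z. Liao and S. Wang, Self-adaptive operator splitting methods for monotone variational inequalities, *Numer. Math.* 94 (2003) 715–737.

[10] B. He, H. Yang and S. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, *J. Optim. Theory Appl.* 106 (2000) 337–356.

[11] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004) 35–61.

[12] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979) 964–979.

[13] D.A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence, *Comput. Optim. Appl.* 74 (2019) 67–92.

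[14] M. Nilsson, A. Åkerman and P. Giselsson, Extending Douglas–Rachford splitting for convex optimization, arXiv:2511.19637, 2025.

[15] P. Patrinos, L. Stella and A. Bemporad, Douglas–Rachford splitting: complexity estimates and accelerated variants, in *Proc. 53rd IEEE Conference on Decision and Control*, 2014, pp. 4234–4239.

[16] F. Pedregosa and G. Gidel, Adaptive three operator splitting, in *Proc. 35th International Conference on Machine Learning*, 2018.

[17] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.

[18] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] M. Santamaria, Sharp convergence of extended Douglas–Rachford splitting with variable relaxation, arXiv:2611.29137, 2026.

[20] Y. Shen and C. Wang, A self-adaptive projection and contraction method for optimizing the sum of a convex and a quadratic function, *Pac. J. Optim.* 9 (2013) 137–154.

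[21] B. Wohlberg, ADMM penalty parameter selection by residual balancing, arXiv:1704.06209, 2017.
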